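# Edit distance with stutters: NP-hard to approximate on a line, logarithmically approximable on a circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the edit distance in which a single-letter edit costs one, and so does replacing any substring $Q$ by a power $Q^\ell$, or the reverse. We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates this distance within a factor $n^{1/400}$, even for binary strings of total length $n$. For circular strings, the same distance is approximated within a factor $O(\log n)$ by an explicit multi-scale gram formula, computable in linear time.

## 1. Introduction

Suppose that the change
$$(ab)^4\ \longrightarrow\ (ab)^{20}$$
counts as a single edit, whatever the repeated motif may be. Can we still tell how far apart two strings are?

Such changes, called stutters, are common in tandem-repeat data, and Levenshtein distance charges heavily for them. Petty et al. [16] add stutters to the edit operations, but only for motifs listed in advance. Molnar [13] avoids the list by giving up edit operations: his weighted angle distance compares gram counts at all scales, and he bounds its response to an insertion, a deletion, a substitution and a stutter.

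Both constructions stand in for one canonical object, the largest metric in which each of these four operations costs at most one. We call it the *stutter edit distance* and denote it by $\operatorname{sed}$. We ask whether any efficiently computable distance can track it. The answer depends on whether the strings have ends.

### Contributions

- **Polynomial inapproximability.** Unless $\mathrm P=\mathrm{NP}$, $\operatorname{sed}$ cannot be approximated within $n^{1/400}$ in polynomial time, over any alphabet with at least two letters (Theorem 2.4). Intermediate strings may be arbitrarily long.

- **A limit on stutter-robust metrics.** Unless $\mathrm P=\mathrm{NP}$, every polynomial-time metric over such an alphabet that charges at most one for each operation sometimes underestimates $\operatorname{sed}$ by a polynomial factor (Corollary 5.4).

- **A gram formula on the circle.** If rotations are free, a weighted comparison of gram sets approximates the distance within $O(\log n)$ and can be evaluated in linear time (Theorem 2.5).

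### Organization

Section 2 gives definitions and states the two theorems. Section 3 discusses earlier work. Section 4 shows how stutters copy distant text and treats circular strings. Section 5 gives the reduction, and Section 6 lists open questions. The lower bound needed for the reduction is proved in the appendix.

## 2. Preliminaries and Definitions

Fix a finite alphabet $\Sigma$, and write $\epsilon$ for the empty string. Substrings are always contiguous. When comparing $S$ and $T$ we put $n=|S|+|T|$.

**Definition 2.1.** A *stutter* replaces $PQP'$ by $PQ^\ell P'$, or conversely, where $Q\ne\epsilon$ and $\ell\ge2$. It is *simple* if $\ell=2$. An *edit* inserts, deletes or substitutes one letter. We define:

- $\operatorname{sed}(S,T)$, the least number of stutters and edits that turn $S$ into $T$;
- $\operatorname{stut}(S,T)$, the least number when only stutters are allowed (possibly $\infty$);
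- $\operatorname{sed}^\circ(S,T)$, the least number of stutters and edits when rotations $UV\to VU$ are free.

**Example 2.2.** Neither $abc$ nor $abcbabc$ contains a square, yet three simple stutters connect them:
$$abc\ \to\ a\,bc\,bc\ \to\ abcb\,abcb\,c\ \to\ abcbabc.$$

**Definition 2.3.** Let $F_\ell(S)$ be the set of length-$\ell$ substrings of $S^\infty=SSS\cdots$, with $F_\ell(\epsilon)=\emptyset$. Put
$$\Delta(S,T)=\sum_{j\ge0}2^{-j}\,\bigl|F_{2^j}(S)\,\triangle\,F_{2^j}(T)\bigr|.$$

The series converges because $|F_\ell(S)|\le|S|$.

An algorithm *approximates $d$ within $\alpha$* if its output lies between $d$ and $\alpha d$.

**Theorem 2.4.** *Let $|\Sigma|\ge2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\operatorname{sed}$ within $n^{1/400}$. The same holds if stutters must be simple, if edits are forbidden, or both.*

**Theorem 2.5.** *If $S$ and $T$ are nonempty and are not rotations of each other, then*
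$$\tfrac1{68}\operatorname{sed}^\circ(S,T)\ \le\ 1+\Delta(S,T)\ \le\ O(\log n)\cdot\operatorname{sed}^\circ(S,T).$$
*Moreover, $\Delta(S,T)$ can be computed in time $O(n)$.*

Both proofs track the places where an operation can create a substring.

**Definition 2.6.** A *junction* is a pair of strings $(\mathsf L,\mathsf R)$. A string *crosses* it if it is a nonempty suffix of $\mathsf L$ followed by a nonempty prefix of $\mathsf R$. The stutter $PQP'\leftrightarrow PQ^\ell P'$ has the five junctions
$$(P,QP'),\quad(PQ,P'),\quad(P,Q^\ell P'),\quad(PQ^\ell,P'),\quad(Q^\ell,Q^\ell).$$
An edit $PaP'\leftrightarrow PbP'$, with $a,b\in\Sigma\cup\{\epsilon\}$, has the four junctions $(P,aP')$, $(Pa,P')$, $(P,bP')$ and $(Pb,P')$.

Suppose a string crosses no junction of an operation. Then each of its occurrences, before or after the operation, lies inside $P$, inside $P'$, or inside one copy of $Q$, or is the edited letter.

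## 3. Related Work

### 3.1. Edit distances with duplications

Ordinary edit distance is computable in quadratic time and has constant-factor approximations in near-linear time [1]. Polynomial algorithms also exist when only single letters are duplicated and contracted [3, 17], and in the fixed-motif model of [16]. Sammeth and Stoye [20] allow duplications and excisions of longer blocks, and their exact algorithm takes exponential time.

The closest hardness results concern the one-way distance, which allows duplications but no contractions. Lafond, Zhu and Zou [12] proved that computing it exactly is NP-hard, and Cicalese and Pilati [4] extended this to bounded alphabets. In that model no intermediate string is longer than the target. In ours, a short sequence of operations can pass through exponentially long strings. We know of no earlier inapproximability result for the two-way distance.

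### 3.2. Free bands

The condition $\operatorname{stut}(S,T)<\infty$ says that $S=T$ in the free band, the semigroup defined by the law $x^2=x$. Green and Rees [10] described this semigroup, and equality in it is decidable in polynomial time [18]. The invariants in Lemma 7.1 and the identities behind Section 4.1 come from their theory. Theorem 2.4 shows that the length of a shortest derivation is nevertheless hard to approximate.

### 3.3. Grams and compression

Distances with arbitrary block copies are known to be related to Lempel–Ziv parsing and to embed into $\ell_1$ with near-logarithmic distortion [5, 7, 14]. Otu and Sayood [15] use relative parsing directly as a distance. The new point in Theorem 2.5 is that tandem operations suffice on a circle.

Lemma 4.1 uses Bennett's compute–copy–uncompute device [2]. Proposition 4.4 adapts the comparison between phrases and distinct substrings due to Raskhodnikova, Ron, Rubinfeld and Smith [19]. Our use of junctions is close to the string attractors of Kempa and Prezza [11].

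### 3.4. Summary

The only hardness result we import is Zuckerman's derandomization [21] of a theorem of Feige and Kilian [8]:

> For every $\varepsilon>0$, it is NP-hard to approximate the chromatic number of an $h$-vertex graph within $h^{1-\varepsilon}$.

## 4. Computation

### 4.1. Copying with stutters

Let $z(Y\mid X)$ be the least number of *phrases* in a factorization $Y=Y_1\cdots Y_z$ in which each phrase is a single letter or has an occurrence starting earlier in $XY$.

**Lemma 4.1.** *We have $\operatorname{sed}(X,XYX)\le2z(Y\mid X)+1$. If $Y=Y_1\cdots Y_z$ and each $Y_i$ is a substring of $XY_1\cdots Y_{i-1}$, then $2z+1$ simple stutters suffice.*

*Proof.* Suppose the current string begins with $XY_1\cdots Y_{i-1}$. If $Y_i$ has an earlier occurrence, let $Q$ be the suffix of $XY_1\cdots Y_{i-1}$ that starts there. Then $Y_i$ is a prefix of $Q^\infty$, so one stutter of $Q$ makes the string begin with $XY_1\cdots Y_i$. If $|Y_i|\le|Q|$, a simple stutter does this. If $Y_i$ is a new letter, insert it.

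After $z$ operations we have $XYU$ for some $U$. Duplicate $XY$ to get $XY\,XYU$. Now undo the first $z$ operations on the suffix $XYU$. ∎

**Corollary 4.2.** *Suppose $L$ has $z_1$ phrases, each a substring of $R$ followed by the preceding phrases. Suppose $YR$ has $z_2$ phrases, each a substring of $L$ followed by the preceding phrases. Then $2z_1+2z_2+2$ simple stutters connect $LYR$ and $LR$.*

*Proof.* Apply Lemma 4.1 forwards and then backwards:
$$LYR\ \to\ LY(RLR)=\bigl(L(YR)L\bigr)R\ \to\ LR.\qquad∎$$

### 4.2. Circular strings

**Proposition 4.3.** *If $\operatorname{sed}^\circ(S,T)=k$, then $\Delta(S,T)\le5k(\log_2n+1)+2$.*

*Proof.* Take the junctions of each operation with their contexts read in the periodic extensions of the two strings. At most $\ell-1$ strings of length $\ell$ cross a given junction. Hence one operation changes $F_\ell$ by at most $5\ell$ elements, and a rotation does not change it. Therefore
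$$|F_\ell(S)\triangle F_\ell(T)|\le\min(5k\ell,n).$$
Summing over powers of two gives the claim. ∎

**Proposition 4.4.** *For nonempty $S,T$ we have $\operatorname{sed}^\circ(S,T)\le68\Delta(S,T)+20$.*

*Proof.* Two stutters replace $S$ and $T$ by their primitive roots, leaving $\Delta=\Delta(S,T)$ unchanged. We may assume that the roots are not rotations of each other. By the Fine–Wilf theorem [9], $S^\infty$ and $T^\infty$ then have a longest common substring $Z$, and $|Z|<n$. Rotate both roots so that $S^\infty$ and $T^\infty$ begin with $Z$. Two more stutters give powers $\hat S$ and $\hat T$ with lengths between $2n$ and $3n$.

Parse $T$ greedily after $\hat S$, always taking the longest available phrase. Consider a phrase other than the first or last. Let $a$ be its length and $p$ the number of letters of $T$ before it. This phrase, together with the next letter, occurs neither in $S^\infty$ nor earlier in $T^\infty$.

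Suppose $a\le p$. Let $\ell$ be the power of two with $2a<\ell\le4a$. The length-$\ell$ windows of $T^\infty$ at offsets $p-a,\dots,p$ contain the extended phrase. They are therefore first occurrences of elements of $F_\ell(T)\setminus F_\ell(S)$. A window contains at most four phrases of length at least $\ell/4$. Each such phrase thus accounts for at least $a/(4\ell)\ge1/16$ of $\Delta$, so there are at most $16\Delta$ of them.

Suppose instead $a>p$. The first phrase covers $Z$, so $(p,p+a]$ contains a power of two $\ell$ with $|Z|<\ell\le|T|$. Different phrases give different $\ell$. For such $\ell$, the sets $F_\ell(S)$ and $F_\ell(T)$ are disjoint. Also $|F_\ell(T)|\ge\ell$, because the number of substrings of a periodic sequence increases strictly with their length until it reaches the least period. So there are at most $\Delta$ phrases of this kind.

It follows that $z(\hat T\mid\hat S)\le17\Delta+3$. Lemma 4.1, a rotation and one stutter give
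$$\hat S\ \to\ \hat S\hat T\hat S\ \to\ \hat S\hat S\hat T\ \to\ \hat S\hat T$$
at cost at most $34\Delta+8$. By symmetry, the same cost takes $\hat T$ to $\hat T\hat S$, which is a rotation of $\hat S\hat T$. ∎

### 4.3. A linear-time algorithm

*Proof of Theorem 2.5.* The inequalities follow from Propositions 4.3 and 4.4.

To compute $\Delta$, build the generalized suffix tree of powers of $S$ and $T$ with lengths between $2n$ and $3n$. For each edge whose leaves all come from one of the two strings, add one over its range of sentinel-free depths. Difference arrays, as in [13], then give $|F_\ell(S)\triangle F_\ell(T)|$ for all $\ell\le n$ in time $O(n)$. By the Fine–Wilf theorem this number is constant for $\ell\ge n$, so the remaining terms form a geometric series. ∎

## 5. Hardness

The reduction builds two strings with a common core, followed by many switches that are set differently. To flip a switch, one must in effect rebuild the core beside it. It therefore pays to make the core compressible first, and a colouring of a graph tells us how to do so.

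We first work over a large alphabet and without edits.

### 5.1. The construction

Let $H$ be a graph with $h$ vertices and at least one edge, where $h$ is a sufficiently large power of two. Put
$$t=7400,\quad \gamma=h^{100},\quad g=\gamma^{18},\quad B=g^2,\quad M=\gamma B,\quad N=M^2=h^t.$$

**Items.** An *item* is a $t$-tuple $v$ of vertices. We number the items $1,\dots,N$. Each item has a partial bit vector with $m=t|E(H)|$ coordinates. For $s\le t$ and an edge $\{x,y\}$ with $x<y$, the corresponding coordinate is $0$ if $v_s=x$, is $1$ if $v_s=y$, and is unspecified otherwise.

Two items are *compatible* if they agree wherever both are specified. A set of items is pairwise compatible exactly when each of its $t$ projections is independent in $H$.

**Sites.** There are $M$ *levels*. Level $i$ consists of a marker site, a tag site and $m$ bit sites, in that order. Each site $\sigma$ has its own letters, a *list* $A_\sigma$, and one or two possible *values*.

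| Site | List $A_\sigma$ | Values |
|---|---|---|
| marker | $s_i$ | $s_i$ |
| tag | $a_{i,g}\cdots a_{i,1}a_{i,0}$ | $a_{i,0}a_{i,1}\cdots a_{i,g}$ |
| bit $j$ | $0_{i,j}1_{i,j}$ | $0_{i,j}$ or $1_{i,j}$ |

Number all sites in order. Put $D_\sigma=A_1\cdots A_\sigma$, and let $D$ be the concatenation of all the lists. An *atom* is a bigram $a_{i,j-1}a_{i,j}$. A tag value contains $g$ atoms, and the lists contain none.

**Locks.** Divide the levels into $\gamma$ *blocks* of $B$ consecutive levels, and index the levels of each block by $\mathbb F_g^2$. Since $N\le g^5$, we can give the items distinct polynomials $\pi_v$ over $\mathbb F_g$ of degree at most four. Item $v$ *locks* the following sites:

- every marker site;
- in each block, the tag sites at the levels $(x,\pi_v(x))$;
- at each level, the bit sites specified by its partial vector, with the specified values.

The other sites are *free* for $v$. Let $y_{v,\sigma}$ be the value of $\sigma$ if it is locked, and $\epsilon$ otherwise. Let $K_v$ be the concatenation of the lists of the free sites, in decreasing order of site. Put
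$$W_v=K_v\prod_\sigma y_{v,\sigma}D_\sigma .$$

The bit sites encode the colouring problem. The tags are needed in the lower bound, to control very long intermediate strings.

**The two strings.** With new letters $\#_v,b_j,c_j,e_j$, define
$$C=\#_1W_1\cdots\#_NW_N\,\#_{N+1},$$
$$E_j=\#_1K_1\cdots\#_NK_N\,\#_{N+1}\,D\,(e_1b_1c_1)\cdots(e_jb_jc_j),$$
and
$$X_0=(b_Nc_N)\cdots(b_1c_1)\;C\;\prod_{j=1}^Ne_jE_j,\qquad
X_1=(b_Nc_N)\cdots(b_1c_1)\;C\;\prod_{j=1}^Ne_jc_jE_j .$$
No $E_j$ contains an atom. Both $X_0$ and $X_1$ have length $O(N^2Mg)=O(\gamma^{203})$.

### 5.2. The gap

**Proposition 5.1.** *If $\chi(H)\le h^{1/t}$, then $O(N^2h^4)$ simple stutters turn $X_0$ into $X_1$.*

*Proof.* Colouring each coordinate splits the items into at most $h$ pairwise compatible classes. For each class, choose a full bit vector $x$ extending all its partial vectors. Let $\Omega_x=\prod_\sigma y_\sigma D_\sigma$, where every site has a value $y_\sigma$ and the bits at every level follow $x$.

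*Step 1: turn each $W_v$ into $K_v\Omega_x$, where $x$ is the vector of its class.* Fill the free sites in decreasing order. To fill $\sigma$, apply Corollary 4.2 with $Y=y_\sigma$ and $R=D_\sigma$. Let $L$ run from the start of $A_\sigma$ in $K_v$ to the end of $D_{\sigma-1}$.

The lower free sites are still empty. So $L$ consists of $O(Mm)$ substrings of $R$ and at most $M/g$ locked tag values, each of length $g+1$. Spelling these tags letter by letter gives $z_1=O(Mm)$. Since $YR=y_\sigma D_{\sigma-1}A_\sigma$, we have $z_2\le g+3$. The cost over all sites and items is $O(NM^2m^2)=O(N^2h^4)$.

*Step 2: insert each $c_j$.* Apply Corollary 4.2 with $Y=c_j$ and $R=E_j$. Let $L$ run from the first $b_j$ through the first $e_j$.

In parsing $L$, each $\#_vK_v$ and each $E_{j'}$ with $j'<j$ takes one phrase. The first copy of each $\Omega_x$ takes $O(M(m+g))$ phrases, and each later copy takes one. Hence
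$$z_1=O\bigl(N+hM(m+g)\bigr)=O(N).$$
The strings $\#_vK_v$ and $D$ all occur in $L$, so $z_2=O(N)$. The total cost is $O(N^2)$.

*Step 3: undo Step 1.* ∎

Put $k_0=N^2\gamma/h^3$.

**Proposition 5.2.** *If $\chi(H)\ge h^{1-1/t}$, then $\operatorname{stut}(X_0,X_1)>k_0$.*

The proof is in the appendix.

### 5.3. Binary strings and edits

**Lemma 5.3.** *Suppose $\{0,1\}\subseteq\Sigma$. For every finite alphabet $\Gamma$ and integer $w\ge2$ there is an explicit morphism $\Phi:\Gamma^*\to\{0,1\}^*$, with letter images of length $O(w\log(w|\Gamma|))$, such that*
$$\operatorname{sed}(\Phi X,\Phi Y)\ge\min\{\operatorname{stut}(X,Y),\,w/5\}.$$

*Proof.* Give the pairs $(x,p)\in\Gamma\times\{1,\dots,w\}$ binary names of equal length. The codeword of a pair is $1110$ followed by its name, with $0$ written as $00$ and $1$ as $10$. A codeword ends in $0$ and contains $111$ only at its start. So distinct occurrences of codewords never overlap, in any string. Let $\Phi(x)$ concatenate the codewords of $(x,1),\dots,(x,w)$.

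Consider $k<w/5$ operations turning $\Phi X$ into $\Phi Y$. Each junction is crossed by at most one codeword. Hence, for some $p$, no codeword of the form $(x,p)$ crosses a junction of any of the operations.

Decode each intermediate string by listing, from left to right, the letters $x$ of its codeword occurrences $(x,p)$. An edit leaves the decoded string unchanged. A stutter leaves it unchanged or acts on it as a stutter. Thus $\operatorname{stut}(X,Y)\le k$. ∎

*Proof of Theorem 2.4.* Pad the graph with isolated vertices so that $h$ is a large power of two. Apply Lemma 5.3 to $X_0$ and $X_1$ with $w=5k_0$. The resulting binary strings are constructed in polynomial time and have total length $n\le\gamma^{353}$.

If $\chi(H)\le h^{1/t}$, then $O(N^2h^4)$ simple stutters connect them, because $\Phi$ is a morphism. If $\chi(H)\ge h^{1-1/t}$, then at least $k_0$ operations are needed, even with edits and general stutters. The ratio is $\Omega(\gamma h^{-7})=\Omega(\gamma^{0.93})$, whereas $n^{1/400}\le\gamma^{0.89}$.

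An approximation within $n^{1/400}$, in any of the stated models, would therefore distinguish the two cases. On an arbitrary graph it would certify either $\chi(H)<h^{1-1/t}$ or $\chi(H)>h^{1/t}$. Answering $h^{1-1/t}$ or $h$ accordingly approximates $\chi(H)$ within $h^{1-1/t}$. Zuckerman's theorem then gives $\mathrm P=\mathrm{NP}$. ∎

**Corollary 5.4.** *Let $|\Sigma|\ge2$, and let $d$ be a rational-valued metric on $\Sigma^*$, computable in polynomial time, that charges at most one for each edit or stutter. Unless $\mathrm P=\mathrm{NP}$, infinitely many pairs satisfy $d(S,T)<n^{-1/400}\operatorname{sed}(S,T)$.*

*Proof.* The triangle inequality gives $d\le\operatorname{sed}$. If there were only finitely many such pairs, $d$ would distinguish the two cases in the preceding proof. ∎

## 6. Conclusion

Allowing stutters of arbitrary motifs makes edit distance hard to approximate within a polynomial factor, unless $\mathrm P=\mathrm{NP}$. Efficient methods for general linear strings must therefore restrict the model, as in [16], or measure something else, as in [13]. On circular strings the obstruction disappears, and a multi-scale comparison of grams recovers the distance up to a logarithmic factor.

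We have not optimized the exponent $1/400$, and we give no matching approximation algorithm for linear strings. We also do not know whether $\operatorname{sed}^\circ$ has a constant-factor approximation in polynomial time.

## 7. Appendix: The lower bound

We prove Proposition 5.2. Assume that $\chi(H)\ge h^{1-1/t}$, and suppose for contradiction that at most $k_0$ stutters turn $X_0$ into $X_1$.

Repeatedly remove from $H$ an independent set with more than $2h^{1/t}$ vertices, while one exists. There are fewer than $h^{1-1/t}/2$ removals, so at least $h^{1-1/t}/2$ vertices remain. The $t$-tuples of remaining vertices form a set $\mathcal V$ of items such that
$$|\mathcal V|\ge2^{-t}N/h,\qquad\text{and pairwise compatible subsets of $\mathcal V$ have size at most }2^th.\tag{1}$$

We will find a small set of junctions and a moment at which every substring of an item's string that contains an atom crosses one of them. Two counting arguments then show that so few junctions cannot serve all of $\mathcal V$.

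### 7.1. Invariants

For a set $A$ of letters, let $\operatorname{pre}_A(X)$ and $\operatorname{suf}_A(X)$ be the longest prefix and the longest suffix of $X$ that avoid $A$.

**Lemma 7.1.**

1. *A stutter preserves the set of letters, the order of their first occurrences, and the last letter.*
2. *It leaves $\operatorname{pre}_A(X)$ unchanged or acts on it as a stutter. The same holds for $\operatorname{suf}_A(X)$.*
3. *If $X$ is cut just before the first occurrences of some fixed letters, a stutter changes only one piece.*

*Proof.* Part 1 is immediate. For part 2, the prefix is unchanged if $PQ$ contains a letter of $A$. Otherwise the two prefixes are $PQ\operatorname{pre}_A(P')$ and $PQ^\ell\operatorname{pre}_A(P')$. Suffixes are symmetric. For part 3, the extra copies $Q^{\ell-1}$ after $PQ$ contain no first occurrence. They therefore lie in the piece that holds the last letter of $PQ$. ∎

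For a set $\mathcal F$ of nonempty strings, the *$\mathcal F$-tail* of $X$ is its shortest suffix containing a member of $\mathcal F$. If there is no such suffix, the tail is $X$.

**Lemma 7.2.** *If no member of $\mathcal F$ crosses a junction of a stutter, then the stutter preserves the set of letters of the $\mathcal F$-tail and the order of their first occurrences in it.*

*Proof.* Every occurrence of a member lies inside $P$, $P'$ or a copy of $Q$. If $P'$ or $Q$ contains a member, the two tails are equal. Otherwise they are $P_1QP'$ and $P_1Q^\ell P'$ for the same suffix $P_1$ of $P$. ∎

### 7.2. A small set of junctions

Cut each intermediate string just before the first occurrences of $e_1,\dots,e_N$. By Lemma 7.1(3), for some $j$ the piece $G$ beginning with $e_j$ changes at most $k_0/N$ times. Let $\Pi$ be everything before $G$.

Each stutter that changes $G$ acts as a stutter on $\Pi G$. Let $\Xi$ be the set of junctions of these induced stutters. Then
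$$|\Xi|\le5N\gamma/h^3.\tag{2}$$

At each moment define
$$\Pi^*=\operatorname{suf}_{\{b_j,c_j\}}(\Pi),\qquad W'_v=\operatorname{suf}_{\{\#_v\}}\bigl(\operatorname{pre}_{\{\#_{v+1}\}}(\Pi^*)\bigr).$$
Initially $W'_v=W_v$. The string $W'_v$ is determined by the piece of $\Pi^*$ between the first $\#_v$ and the first $\#_{v+1}$. By Lemma 7.1, each stutter therefore changes at most one $W'_v$, and acts on it as a stutter.

**Lemma 7.3.** *At some moment, every substring of every $W'_v$ that contains an atom crosses a junction in $\Xi$.*

*Proof.* Let $\mathcal F$ consist of the strings that contain an atom and cross no junction in $\Xi$. Suppose that $\Pi^*$ contains a member of $\mathcal F$ at every moment. Record which of $b_j,c_j$, if either, comes first in the $\mathcal F$-tail of $\Pi G$.

A stutter that changes $G$ preserves this record by Lemma 7.2. Consider a stutter that does not change $G$. If $G$ contains a member of $\mathcal F$, the tail is unchanged. Otherwise the tail, both before and after, is a suffix of $\Pi^*$ followed by $G$. Since $\Pi^*$ avoids $b_j$ and $c_j$, the record then depends only on $G$.

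So the record never changes. But $G$ begins as $e_jE_j$ and ends as $e_jc_jE_j$, and neither string contains an atom. The record thus begins as $b_j$ and ends as $c_j$, a contradiction. Hence at some moment $\Pi^*$ contains no member of $\mathcal F$. ∎

Fix such a moment and call it the *critical moment*.

### 7.3. Locked bits are remembered

Cut $W'_v$ just before the first occurrences of $s_1,\dots,s_M$. Let $G_{v,i}$ be the piece beginning with $s_i$, and let $\Pi_{v,i}$ be everything before it. Let $k_{v,i}$ count the stutters that change $G_{v,i}$. Then
$$\sum_{v,i}k_{v,i}\le k_0.\tag{3}$$

Regard these $k_{v,i}$ operations as stutters of $\Pi_{v,i}G_{v,i}$. An atom is *touched at $(v,i)$* if it crosses one of their junctions. At most one bigram crosses a given junction, so at most $5k_{v,i}$ atoms are touched.

**Lemma 7.4.** *Let the atom $f$ be untouched at $(v,i)$, and let $\sigma$ be a bit site of level $i$ locked by $v$. At every moment, the first letter of site $\sigma$ in the $\{f\}$-tail of $\Pi_{v,i}G_{v,i}$ is $y_{v,\sigma}$.*

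*Proof.* Initially, all atoms in $\Pi_{v,i}G_{v,i}$ precede the bit sites of level $i$, and no letter of $\sigma$ occurs before $y_{v,\sigma}$. So the claim holds at the start. By Lemma 7.2, stutters that change $G_{v,i}$ preserve it.

Consider any other stutter. If $f$ occurs in $G_{v,i}$, the tail is unchanged. Otherwise the tail includes all of $G_{v,i}$, both before and after. By Lemma 7.1(1), $\Pi_{v,i}$ never contains a letter of $\sigma$. So the first such letter is again unchanged. ∎

From now on, all strings are taken at the critical moment. Put $\kappa=\gamma M=\gamma^{38}$. For each block, let $Z_v$ be the concatenation of the pieces $G_{v,i}$ at its levels. Call $v$ *poor* in that block if $Z_v$ has fewer than $\kappa$ distinct atoms. Call $v$ *rich* if it is poor in no block.

### 7.4. Few items are poor

Fix a block. Let $\mathcal A_v$ be the set of atoms of the tags that $v$ locks in it. Distinct polynomials $\pi_v$ agree at no more than four points, so
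$$|\mathcal A_v|=B,\qquad|\mathcal A_v\cap\mathcal A_{v'}|\le4g\quad(v\ne v').$$

Every atom $a_{i,q-1}a_{i,q}$ of $\mathcal A_v$ occurs in $Z_v$. Indeed, by Lemma 7.1 the first $a_{i,q}$ stays in $G_{v,i}$, and the prefix before it keeps its last letter $a_{i,q-1}$.

Put $r_0=4\gamma^{28}$ and $r=\gamma^{32}$, so that $r_0^2=16g\kappa$ and $r_0\le r\le B$. The next lemma is a form of the standard bound for sets with small intersections [6].

**Lemma 7.5.** *Let $\mathcal T$ be a set of at most $2\kappa$ atoms. The numbers $|\mathcal A_v\cap\mathcal T|$ that are at least $r_0$ have sum at most $4\kappa$.*

*Proof.* Let $x$ be the sum. It has at most $x/r_0$ terms. Apply Cauchy–Schwarz to the number of these sets containing each atom of $\mathcal T$. This gives
$$x^2\le2\kappa\bigl(x+4g(x/r_0)^2\bigr)=2\kappa x+x^2/2.\qquad∎$$

**Lemma 7.6.** *At most $320N/h^3$ items are not rich.*

*Proof.* Let $\nu$ be the number of items that are poor in the fixed block. We consider only these items.

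Give each junction $(\mathsf L,\mathsf R)\in\Xi$ with nonempty sides two *rays*. One is the set of suffixes of $\mathsf L$. The other is the set of prefixes of $x\mathsf R$, where $x$ is the last letter of $\mathsf L$. Within a ray, shorter members are substrings of longer ones. There are at most $s=2|\Xi|$ rays.

For each $v$ and each $f\in\mathcal A_v$, choose a substring of $Z_v$ that contains $f$ and exactly $r$ distinct atoms of $\mathcal A_v$. One is obtained by extending an occurrence of $f$ a letter at a time. By Lemma 7.3 it crosses a junction. Its left part, or its right part with one preceding letter, contains $f$ and belongs to a ray. Assign $f$ to that ray, and record that part.

Let $w(v,\varrho)$ count the atoms that $v$ assigns to the ray $\varrho$. When this number is positive, let $u(v,\varrho)$ be the longest recorded part. It is a substring of $Z_v$, contains all those atoms, and has at most $r$ distinct atoms of $\mathcal A_v$. Hence
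$$w(v,\varrho)\le r,\qquad\sum_{v,\varrho}w(v,\varrho)=\nu B.$$
Call $(v,\varrho)$ *large* if $w(v,\varrho)\ge r_0$, and *small* otherwise.

*Small pairs.* Fix a junction, and consider all strings that cross it and have fewer than $\kappa$ distinct atoms. Together they have fewer than $2\kappa$ distinct atoms, since each of these occurs in the crossing that extends furthest left or the one that extends furthest right.

Every item using a ray of this junction has at least $r$ of its own atoms in that set. By Lemma 7.5, at most $4\kappa/r$ items use any one ray. The small pairs therefore have total weight at most $4s\kappa r_0/r$.

*Large pairs.* Fix $v$. Consider all large pairs $(v',\varrho)$ for which $(v,\varrho)$ is also large and $|u(v',\varrho)|\le|u(v,\varrho)|$. The atoms that $v'$ assigns to $\varrho$ then occur in $Z_v$. For fixed $v'$, different rays receive disjoint sets of atoms. Lemma 7.5, applied to the atoms of $Z_v$, shows that these pairs have total weight at most $4\kappa$.

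Let $w(\varrho)$ be the total weight of the large pairs on $\varrho$. Multiply each weight just counted by $w(v,\varrho)\le r$, and sum over $v$. Any two large pairs on a ray are counted in at least one order, so
$$\tfrac12\sum_\varrho w(\varrho)^2\le4r\kappa\nu.$$
By Cauchy–Schwarz, the large pairs have total weight at most $\sqrt{8sr\kappa\nu}$.

One of the two totals is at least $\nu B/2$. Since $B=\gamma^{36}$, this gives
$$\nu\le\max\Bigl\{\frac{8s\kappa r_0}{rB},\ \frac{32sr\kappa}{B^2}\Bigr\}=\frac{32s}{\gamma^2}.$$
Summing over the $\gamma$ blocks and using (2) proves the lemma. ∎

### 7.5. Counting rich items

Call $(v,i)$ *good* if $v\in\mathcal V$ is rich, $B\le i\le M-B$, and $k_{v,i}<\kappa/10$.

**Lemma 7.7.** *There are at most $2^th\cdot4B|\Xi|$ good pairs.*

*Proof.* For a good pair, let $U$ be the shortest suffix of $\Pi_{v,i}G_{v,i}$ with $\kappa$ distinct atoms. Let $U'$ be the shortest prefix of the rest of $W'_v$ with $\kappa$ distinct atoms. Both exist, since $v$ is rich and a whole block lies on each side.

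The markers in $U$ have index at most $i$. The string $U'$ begins with $s_{i+1}$, and its markers have index at most $i+2B$. Call $(i,U)$ the *signature* of the pair.

*Each signature belongs to at most $2^th$ good pairs.* Suppose $(v,i)$ and $(v',i)$ share it. Each touches fewer than $\kappa/2$ atoms, so some atom $f$ of $U$ is untouched at both. Their $\{f\}$-tails are the same suffix of $U$. By Lemma 7.4, the items agree at every bit site of level $i$ that both lock. They are thus compatible, and (1) applies.

*Each junction accounts for at most $4B$ signatures.* By Lemma 7.3, $UU'$ crosses some $(\mathsf L,\mathsf R)\in\Xi$. There are two cases.

- If the crossing point is inside $U$ or at its end, let $Y$ be the shortest prefix of $\mathsf R$ with $\kappa$ distinct atoms.
- If it is strictly inside $U'$, let $Y$ be the shortest suffix of $\mathsf L$ with $\kappa$ distinct atoms.

Since $U$ and $U'$ each have $\kappa$ distinct atoms, $Y$ lies within $UU'$. By their minimality, $Y$ includes the first letter of $U'$. The largest marker index in $Y$ is therefore between $i+1$ and $i+2B$.

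The junction and the case determine $Y$, leaving at most $2B$ choices for $i$. Given $i$, the first $s_{i+1}$ in $Y$ locates the end of $U$ within $\mathsf L\mathsf R$. Reading left from there until $\kappa$ distinct atoms have appeared recovers $U$. ∎

*Proof of Proposition 5.2.* By (3), at most $10k_0/\kappa=10NM/h^3$ pairs have $k_{v,i}\ge\kappa/10$. By (1) and Lemma 7.6, the number of good pairs is at least
$$\frac M2\Bigl(\frac{N}{2^th}-\frac{320N}{h^3}\Bigr)-\frac{10NM}{h^3}=\Omega\Bigl(\frac{NM}{h}\Bigr).$$
By (2) and Lemma 7.7, it is at most $20\cdot2^tNM/h^2$. Since $t$ is a constant, these bounds contradict each other for large $h$. ∎
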